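# Testing independence with the $\rho V$ coefficient: tail accuracy for arbitrary covariance matrices and any number of vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Nishiyama and Pavlenko test the independence of $k$ random vectors with a sum $T$ of bias-corrected RV coefficients. They prove that $T$ is asymptotically normal for normal data, fixed $k$, and covariance matrices without dominant eigenvalues. We determine the null distribution of $T$ in sub-Gaussian linear models, with no condition on $k$, the dimensions or the covariance matrices, and we bound the *relative* error. If $n$ is the smallest sample size, a weighted chi-square tail probability $\alpha$ is matched up to a factor $1+O(\eta\log(1/\eta))$, where $\eta=\{\log^{3/2}(e/\alpha)+\log^6n\}/\sqrt n$. The same accuracy holds with estimated weights. The range $\log(1/\alpha)=o(n^{1/3})$ cannot be enlarged, even for normal data, and the rate $n^{-1/2}$ is optimal up to logarithms. We deduce a necessary and sufficient condition for asymptotic normality, and a step-down test for $\exp\{o(n^{1/3})\}$ vectors.

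*Key words:* RV coefficient, Moderate deviations, Weighted chi-square approximation, Multiple comparisons

## 1. Introduction

Escoufier's coefficient $\rho V$ [6] measures the linear dependence between two random vectors. Hyodo, Nishiyama and Pavlenko [16] corrected its estimator for high dimensionality and summed the result over all pairs among $k$ vectors. Their main result [16, Theorem 2] states that the standardized sum $T/\sigma$ is asymptotically $\mathcal N(0,1)$ under independence. It assumes normal data, fixed $k$, a diverging dimension, and

$$\text{(A1)}\qquad \|\Sigma_{gg}^2\|_F^2/\|\Sigma_{gg}\|_F^4\to0\quad\text{for every marginal covariance matrix }\Sigma_{gg}.$$

We replace normality by a sub-Gaussian model, remove the other three assumptions, and strengthen weak convergence to a finite-sample bound on the relative error of tail probabilities.

### *1.1. Background and motivation*

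A single strong common factor violates (A1), and the normal critical value is then wrong even in the limit. Moreover, simultaneous inference on all pairs uses levels of order $k^{-2}$. When $k$ is large, weak convergence says nothing about such levels.

Normal limits for related statistics are due to Srivastava and Reid [24] and, without normality, to Yata and Aoshima [26] and Yamada et al. [25]. Gao et al. [9] and Han and Shen [11] obtained rates of normal approximation for distance correlation. Han and Wu [12] allowed non-normal limits in tests of covariance structure. For degenerate $U$-statistics, Huang et al. [14] proved a weighted chi-square approximation with absolute error $O(n^{-1/14})$ and no eigenvalue condition; see also [15, 19]. Several of these results need only finitely many moments, which is less than we assume. All of them concern absolute error.

The closest results on relative error are those of Borovskikh and Weber [2] and Drton et al. [4] for degenerate $U$-statistics with bounded kernels, of Fang and Koike [7] for normal approximation, and of Fang et al. [8] for quadratic forms of sums. The last paper has the same range as ours and a faster rate, but its bound depends on the dimension and on the determinant of the form. We know of no earlier relative error bound for $T$. Ours is uniform over all spectra, so it covers the normal regime, the chi-square regime and the transition between them.

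### *1.2. Preliminaries and notation*

For $g\in[k]=\{1,\dots,k\}$, let $\mathbf x_g$ have dimension $p_g\ge1$ and covariance matrix $\Sigma_{gg}\ne0$. Our only distributional assumption, in force throughout, is

> **(S)** $\mathbf x_g=\boldsymbol\mu_g+A_g\mathbf z_g$ for some matrix $A_g$, where the coordinates $z$ of $\mathbf z_g$ are independent with mean $0$, variance $1$ and $\mathrm E\exp(z^2/\kappa^2)\le2$.

Every normal vector satisfies (S) with $\kappa=2$. The null hypothesis is

$$\mathcal H:\ \mathbf x_1,\dots,\mathbf x_k\text{ are mutually independent}.$$

We keep the sampling scheme of [16]. The units $t=1,2,\dots$ are i.i.d., and $\mathbf x_{gt}$ is observed for $t\le n_g$, where $3\le n:=n_1\le\dots\le n_k$.

Section 2 states the main results, Section 3 treats multiple testing, and Section 4 gives examples which show sharpness. Section 5 is a summary, and the proofs are in the appendices.

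The positive constants $c,C$ depend only on $\kappa$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm. In limit statements $n\to\infty$ and $\kappa$ is fixed, while everything else may depend on $n$.

## 2. Methodology and theory

### *2.1. The adjusted coefficient and the sample spectrum*

Let $\mathcal S_g$ be the space of symmetric $n_g\times n_g$ matrices with zero row sums and zero trace. Its dimension is $d_g=(n_g-2)(n_g+1)/2$. Padding with zeros gives $\mathcal S_g\subset\mathcal S_h$ for $g<h$. With $H=I-\mathbf 1\mathbf 1^\top/n_g$, the orthogonal projection onto $\mathcal S_g$ is

$$\Pi_gW=HWH-\frac{\operatorname{tr}(HW)}{n_g-1}H,$$

applied to the leading $n_g\times n_g$ block of $W$. Put $P_g=\Pi_g(\mathbf x_{gt}^\top\mathbf x_{gu})_{t,u}/\|\Sigma_{gg}\|_F$. The statistics of [16] are

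$$HRV_{gh}=\sqrt{\frac{d_h}{d_g}}\frac{\langle P_g,P_h\rangle}{\|P_g\|_F\|P_h\|_F},\qquad T=\sum_{g<h}HRV_{gh},\qquad\sigma^2=2\sum_{g<h}n_g^{-2},$$

with $0/0=0$. The unknown scale of $P_g$ cancels. For unequal sample sizes, the bias correction in the numerator uses the $n_g$ common units, as in the proof of [16, Theorem 2].

Let $\lambda_{g1}\ge\lambda_{g2}\ge\cdots$ be the eigenvalues of $\Sigma_{gg}/\|\Sigma_{gg}\|_F$. Let $\hat\lambda_{g1}\ge\dots\ge\hat\lambda_{g,n_g-1}$ be those of $P_g/\|P_g\|_F$ on $\mathbf 1^\perp$. Continue both sequences by zeros, and take $\hat\lambda_g=(1,0,\dots)$ if $P_g=0$. Both sequences have unit length.

**Lemma 1.** *Let $\log n\le q\le n^{1/3}$ and $g\in[k]$. With probability at least $1-Ce^{-20q}$,*

$$|\hat\lambda_g-\lambda_g|_\infty\le C(1+\lambda_{g1}\sqrt q)/\sqrt n .$$

*Proof.* See Appendix B. □

### *2.2. The null distribution and the calibrated test*

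For a finite array $\psi$ and independent standard normal variables $Z_\iota$, set

$$Q_\psi=\sum_\iota\psi_\iota(Z_\iota^2-1),\qquad\bar F_\psi(x)=\Pr(Q_\psi>x).$$

With $v_g=1/(\sigma n_g)$ and $\iota=(g,h,i,j)$, $g<h$, define

$$\theta_\iota=v_g\lambda_{gi}\lambda_{hj},\qquad\hat\theta_\iota=v_g\hat\lambda_{gi}\hat\lambda_{hj}.$$

Then $|\theta|^2=|\hat\theta|^2=\sum_{g<h}v_g^2=1/2$. We abbreviate $Q=Q_\theta$ and $\bar F=\bar F_\theta$, and put

$$\eta_\alpha=\frac{\log^{3/2}(e/\alpha)+\log^6n}{\sqrt n},\qquad\varepsilon_\alpha=\eta_\alpha\log(1/\eta_\alpha).$$

**Theorem 1.** *Suppose that $\mathcal H$ holds. Let $x\ge1/25$ and $\alpha=\bar F(x)$. If $\eta_\alpha\le c$, then*

$$\left|\frac{\Pr(T/\sigma>x)}{\bar F(x)}-1\right|\le C\varepsilon_\alpha .$$

*The constants do not depend on $k$, the dimensions, the covariance matrices or the sample sizes. In addition, $\sup_{y\in\mathbb R}|\Pr(T/\sigma>y)-\bar F(y)|\to0$ as $n\to\infty$.*

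*Proof.* See Appendix C. □

The validity of normal critical values is decided by one number,

$$\gamma=\sum_\iota\theta_\iota^3=\sum_{g<h}v_g^3\gamma_g\gamma_h,\qquad\gamma_g=\operatorname{tr}(\Sigma_{gg}^3)/\|\Sigma_{gg}\|_F^3 .$$

**Corollary 1.** *Suppose that $\mathcal H$ holds and $n\to\infty$.*

1. *$T/\sigma$ converges in distribution to $\mathcal N(0,1)$ if and only if $\gamma\to0$.*
2. *Let $x_n\to\infty$ with $x_n=o(n^{1/6})$. Then $\Pr(T/\sigma>y)/\{1-\Phi(y)\}\to1$ uniformly in $y\le x_n$ if and only if $x_n^3\gamma\to0$.*

*Proof.* See Appendix D. □

**Remark 1.** Since $\gamma_g^2\le\sum_i\lambda_{gi}^4\le\gamma_g^{4/3}$, condition (A1) says that $\gamma_g\to0$. Part 1 therefore contains [16, Theorem 2]. For fixed $k$ and equal sample sizes, normality holds exactly when the second largest $\gamma_g$ tends to zero. Also $\gamma\le v_1\le(k-1)^{-1/2}$, so $k\to\infty$ gives normality for all covariance matrices.

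For a test that is valid in every case, we use the $p$-value $\hat p=\bar F_{\hat\theta}(T/\sigma)$. It needs no resampling and no choice of a number of factors.

**Theorem 2.** *Suppose that $\mathcal H$ holds. If $0<\alpha\le0.05$ and $\eta_\alpha\le c$, then*

$$|\Pr(\hat p\le\alpha)/\alpha-1|\le C\varepsilon_\alpha .$$

*Proof.* See Appendix E. □

**Remark 2.** By Chebyshev's inequality, the critical value for $T/\sigma$ is at most $\alpha^{-1/2}$. At a fixed level the test therefore keeps the consistency proved in [16, Theorem 3].

## 3. Stepwise multiple significance test

Let $\mathcal H_{gh}$ state that $\mathbf x_g$ and $\mathbf x_h$ are independent, and let $\hat p_{gh}$ be the $p$-value computed from this pair alone. We apply Holm's procedure [13] to these $K_0=k(k-1)/2$ hypotheses.

**Step 1.** Order the $p$-values as $\hat p_{(1)}\le\dots\le\hat p_{(K_0)}$.

**Step 2.** Reject the hypotheses in this order as long as $\hat p_{(j)}\le\alpha/(K_0-j+1)$. Retain all hypotheses from the first failure onwards.

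**Corollary 2.** *Let $\alpha\le0.05$ and $\eta_{\alpha/K_0}\le c$. For any joint distribution whose marginals satisfy (S), the family-wise error rate is at most $\alpha(1+C\varepsilon_{\alpha/K_0})$. For fixed $\alpha$, this bound tends to $\alpha$ whenever $\log k=o(n^{1/3})$.*

*Proof.* If $K_1\ge1$ hypotheses are true, a false rejection requires one of their $p$-values to be at most $\alpha/K_1$. Apply Theorem 2 to each true pair and sum. In the range considered, its error bound decreases with the sample size and with the level. □

## 4. Examples

### *4.1. One common factor*

Let $k=2$, and let both vectors be equicorrelated with a fixed positive correlation and diverging dimension. Then $\lambda_{11},\lambda_{21}\to1$, so $T/\sigma$ has the limit $(\chi_1^2-1)/\sqrt2$. The following limiting sizes are computed from this law.

| Nominal level | $0.05$ | $0.01$ | $10^{-3}$ | $10^{-6}$ |
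|---|---|---|---|---|
| Normal critical value | $0.068$ | $0.038$ | $0.020$ | $0.0055$ |
| Test of Theorem 2 | $0.05$ | $0.01$ | $10^{-3}$ | $10^{-6}$ |

### *4.2. Sharpness of the range and the rate*

In both propositions $\mathcal H$ holds and the sample sizes are equal.

**Proposition 1.** *Let $k=3$, and let the vectors be normal with covariance matrices of rank one. If $\log(1/\alpha)\sim an^{1/3}$ with $a>0$, and $\bar F(x)=\alpha$, then both $\Pr(T/\sigma>x)/\alpha$ and $\Pr(\hat p\le\alpha)/\alpha$ have lower limit at least $1+4a^3/105$.*

**Proposition 2.** *Let $k=2$, and let $\mathbf x_1,\mathbf x_2$ be symmetric random signs. For all large $n$ divisible by $4$,*

$$\sup_{2\le x\le3}|\Pr(T/\sigma>x)-\bar F(x)|\ge c/\sqrt n .$$

*Proof.* See Appendix F for both propositions. □

## 5. Summary

Under (S), the null distribution of $T$ is approximated by a weighted chi-square law whose weights can be estimated accurately enough, for any number of vectors and any covariance matrices. The relative error vanishes uniformly over this class exactly in the range $\log(1/\alpha)=o(n^{1/3})$. The normal limit of [16] is the special case $\gamma\to0$. Our bounds describe orders of magnitude: we have not optimized the constants or the logarithmic factors, and we report no simulations.

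## A. Auxiliary inequalities

We use the following known results. Here $r\ge2$, and $\mathbf z$ has coordinates as in (S).

- **(T1)** [7, Lemma 2.1]. Let $X_t$ be independent and centred, with $\|X_t\|_r\le w_tr^a$ for all $r$, where $a\in\{1,2\}$. Then $\|\sum X_t\|_r\le C(\sqrt r|w|+r^a|w|_\infty)$.
- **(T2)** [22]. $\|\mathbf z^\top B\mathbf z-\operatorname{tr}B\|_r\le C(\sqrt r\|B\|_F+r\|B\|)$.
- **(T3)** [3, Theorem 3.1.1]. For independent $X_i$, the $L^r$ norm of $\sum f_{i_1\dots i_m}(X_{i_1},\dots,X_{i_m})$, summed over distinct indices, is at most $C_m$ times that of the sum in which each argument uses its own independent copy of $(X_i)$. The reverse inequality holds for symmetric families of kernels.
- **(T4)** [18, Lemmas 4.6 and 6.3]. The $L^r$ norm of a form that is linear in each of $m$ independent copies of $\mathbf z$ is at most $C^m$ times the corresponding norm for standard normal vectors.
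- **(T5)** [17, Theorem 9]. Let $S$ be the average of $m$ independent copies of $\mathbf z\mathbf z^\top$, let $B\succeq0$ and $u\ge1$, and put $\nu=(\operatorname{tr}B+u\|B\|)/m$. With probability at least $1-2e^{-u}$, $\|B^{1/2}(S-I)B^{1/2}\|\le C(\sqrt{\|B\|\nu}+\nu)$.

Call a centred random vector $\zeta$ *regular* if $\|\langle a,\zeta\rangle\|_r\le Cr|a|$ for all $a$ and $r$. Independent regular vectors satisfy

$$\big\||B\zeta|\big\|_r\le Cr\|B\|_F,\qquad\Big\|\sum_{g<h}\langle\zeta_g,B_{gh}\zeta_h\rangle\Big\|_r\le Cr^2\Big(\sum_{g<h}\|B_{gh}\|_F^2\Big)^{1/2}.\tag{1}$$

The first bound is Minkowski's inequality for $|B\zeta|^2$. The second follows from the first and (T3), since $(\zeta_g)_g$ is regular by (T1).

Put $M_g=A_g^\top A_g/\|\Sigma_{gg}\|_F$, which has eigenvalues $\lambda_{gi}$. Define

$$W_g=(\mathbf z_{gt}^\top M_g\mathbf z_{gu})_{t,u\le n_g}-(\operatorname{tr}M_g)I=O_g+\operatorname{diag}(y_g),$$

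where $O_g$ is the off-diagonal part. Then $P_g=\Pi_gW_g$, and $W_g$ is regular by (T2). The normalizer $N_g=\|P_g\|_F/\sqrt{2d_g}$ satisfies

$$\|N_g-1\|_r\le\|N_g^2-1\|_r\le C\big(\sqrt{r/n_g}+r^2/n_g\big).\tag{2}$$

To prove this, write $\|P_g\|_F^2=\|O_g\|_F^2+|y_g|^2-\|W_g-P_g\|_F^2$. The last two terms are squared projections of rank at most $n_g+1$, so their $L^r$ norms are at most $Cr^2n_g$ by (1). Next, $\|O_g\|_F^2/\{n_g(n_g-1)\}$ is a $U$-statistic with mean $1$ whose kernel has $L^r$ norm at most $Cr^2$. It is an average, over permutations, of means of $\lfloor n_g/2\rfloor$ independent terms. Now (T1) gives (2).

Given $q$, we call an event *rare* if its probability is at most $Ce^{-20q}$. By Markov's inequality, $|X|\le e\|X\|_{20q}$ outside a rare event.

## B. Proof of Lemma 1

We may assume that $n$ is large. Drop the index $g$, and put $m=n_g$ and $u=20q+\log m$. Then $u/m\le Cq/n\le1$. Let $\mathbf Z$ have rows $\mathbf z_t^\top$, adding coordinates with zero loadings if necessary.

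Split $M=M'+M''$, where $M'$ carries the $m-1$ largest eigenvalues. Then $\operatorname{tr}M'\le\sqrt m$ and $\|M''\|\le m^{-1/2}$. Applying (T2) with $r=Cm$ on a $1/4$-net of the unit sphere gives

$$\|\mathbf ZM''\mathbf Z^\top-(\operatorname{tr}M'')I\|\le C\sqrt m$$

outside a rare event. By Weyl's inequality, the eigenvalues of $HWH/m$ on $\mathbf 1^\perp$ are then within $C/\sqrt m$ of the eigenvalues $\mu_1\ge\dots\ge\mu_{m-1}$ of

$$\Lambda^{1/2}(S-\bar{\mathbf z}\bar{\mathbf z}^\top)\Lambda^{1/2},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{m-1}).$$

Here $S$ and $\bar{\mathbf z}$ are the sample second moment and sample mean in the leading $m-1$ eigendirections of $M$.

For a lower bound on $\mu_j$, restrict to the first $j$ coordinates. By (T5), (T2) and $\lambda_j\sqrt j\le1$, with probability at least $1-Ce^{-u}$,

$$\mu_j\ge\lambda_j\{1-C\sqrt{(j+u)/m}\}\ge\lambda_j-C(1+\lambda_j\sqrt u)/\sqrt m .$$

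For an upper bound, restrict to the coordinates $i\ge j$ and use the weighting device of [21]. Put $s=a(1+\lambda_j\sqrt u)/\sqrt m$ with $a\ge1$, and $B=\operatorname{diag}\{\lambda_i/(\lambda_j+s-\lambda_i)\}_{j\le i<m}$. Then

$$\|B\|=\frac{\lambda_j}s,\qquad\operatorname{tr}B\le\frac{\sum_{i<m}(\lambda_i+\lambda_i^2/s)}{\lambda_j+s}\le\frac{2\sqrt m}{\lambda_j+s}.$$

Hence $(1+\|B\|)\nu\le4/a$ in (T5). For a large constant $a$, we get $\|B^{1/2}(S-I)B^{1/2}\|\le1$ with probability at least $1-2e^{-u}$. This implies $\Lambda^{1/2}S\Lambda^{1/2}\preceq(\lambda_j+s)I$ on these coordinates, so $\mu_j\le\lambda_j+s$.

Take a union bound over $j<m$. Outside a rare event we also have $|\operatorname{tr}(HW)|\le Cq\sqrt m$ by regularity, and $\|P\|_F=m\{1+O(\sqrt{q/n})\}$ by (2). This proves the bound for $j<m$. For $j\ge m$ it follows from $\lambda_j\le m^{-1/2}$. □

## C. Proof of Theorem 1

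We reduce $T/\sigma$ to a degenerate $U$-statistic and replace its summands by normal vectors, following Lindeberg. As in the method of compositions [23], the vectors already replaced provide smoothing. The main point, in Lemma 5, is that the gradient of the statistic cannot be small when the statistic is in its upper tail. This takes the place of any eigenvalue condition. The choice of the moment order $q$ follows [7].

Under $\mathcal H$ we may take all $\mathbf z_{gt}$, $g\le k$, $t\le n_k$, to be independent.

### *C.1. The tail of $Q$*

The cumulant generating function of $Q$ is $\mathcal K(t)=\sum_{j\ge2}(2t)^j\sum_\iota\theta_\iota^j/(2j)$. Thus

$$\tfrac43\gamma t^3\le\mathcal K(t)-t^2/2\le\tfrac83\gamma t^3\le t^2/3\qquad\text{for }0\le t\le1/(4|\theta|_\infty).\tag{3}$$

Also

$$|\mathrm Ee^{itQ}|=\prod_\iota(1+4t^2\theta_\iota^2)^{-1/4}\le(1+2t^2)^{-1/4}.\tag{4}$$

**Lemma 2.** *Let $x\ge1/25$ and $L=\log\{e/\bar F(x)\}$. Then*

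(a) *$cx\le\sqrt L+|\theta|_\infty L\le Cx$;*

(b) *the hazard rate $-\bar F'/\bar F$ is at most $CL/x$ on $[x/2,2x]$;*

(c) *$\bar F(1/25)>0.052$.*

*Proof.* (a) Chernoff's bound and (3), with $t=\min\{\sqrt L,1/(4|\theta|_\infty)\}$, give the first inequality.

The summand of $Q$ with the largest weight exceeds $x+2$ with probability at least $\exp(-Cx/|\theta|_\infty)$. The sum of the others is at least $-2$ with probability at least $3/4$. Hence $L\le Cx/|\theta|_\infty$.

Put $t=2x+2$. If $t>1/(8|\theta|_\infty)$, the last bound gives $L\le Cx^2$. Otherwise (3) and the Paley–Zygmund inequality give $\bar F(x)\ge\Pr(e^{tQ}\ge\frac12e^{\mathcal K(t)})\ge\frac14e^{-3t^2}$, and again $L\le Cx^2$.

(b) Since $Q$ is a convex function of a normal vector, Ehrhard's inequality [5] shows that $a(y)=\Phi^{-1}\{1-\bar F(y)\}$ is concave (cf. [20]). Jensen's inequality gives $a(0)\ge\mathrm Ea(Q)=0$. On $[x/2,2x]$ we therefore have $a'(y)\le a(y)/y$ and $a(y)\le2a(x)\le2\sqrt{2L}$. The hazard rate is at most $a'(1+a)$.

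(c) By (4) and integration by parts,

$$\mathrm EQ_+=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\mathrm Ee^{itQ}}{t^2}\,dt\ge\frac1\pi\int_0^\infty(1+2t^2)^{-5/4}dt>0.269.$$

Now use $\mathrm EQ_+\le1/25+\bar F(1/25)^{1/2}$. □

Fix $x$ as in Theorem 1, write $\eta=\eta_\alpha$ and $\varepsilon=\varepsilon_\alpha$, and set

$$q=L+\log n,\qquad\omega=q/L,\qquad\ell=L/x,\qquad\rho=\sqrt q/\ell,\qquad K=\ell/\eta .$$

The constant in the condition $\eta\le c$ is chosen last; it forces $n$ to be large. Using Lemma 2(a), and treating $L\ge\log n$ and $L<\log n$ separately, we obtain

$$\begin{gathered}1+\sqrt q|\theta|_\infty\le C\rho,\qquad\rho\le C\sqrt q,\qquad\ell^2\le CL,\qquad q^{3/2}\omega^4\le C\eta\sqrt n,\\ q\le n^{1/3},\qquad K\rho\le C\sqrt n/q,\qquad Kx\ge100q,\qquad e^{-2q}\le\eta\bar F(x).\end{gathered}\tag{5}$$

Our test function is $f(u)=1/(1+e^{-Ku})$. It satisfies

$$|f''|\le Kf',\quad|f'''|\le K^2f',\quad f'(u)\le Ke^{-K|u|},\quad f'(u+v)\le e^{K|v|}f'(u).\tag{6}$$

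Write $\Psi_X(y)=\mathrm Ef(X-y)=\int\Pr(X>y+u)f'(u)\,du$.

**Lemma 3.** *Suppose that $0\le w\le C\varepsilon/\ell$ and*

$$\Psi_Q(y+w)-Ce^{-2q}\le\Psi_X(y)\le\Psi_Q(y-w)+Ce^{-2q}\tag{7}$$

*for all $y\ge3x/4$. Then $\Pr(X>x)=\bar F(x)\{1+O(\varepsilon)\}$.*

*Proof.* Split the integral defining $\Psi_Q$ at $|u|=x/8$. Lemma 2(b) gives $\Psi_Q(y)=\bar F(y)\{1+O(\eta)\}+O(e^{-2q})$ on $[5x/8,3x/2]$. Put $s=\varepsilon/\ell$, so that $e^{-Ks}=\eta$. For $y\in[7x/8,x]$,

$$\Pr(X>y)\le(1+\eta)\Psi_X(y-s)\le(1+C\varepsilon)\bar F(y).$$

This includes the upper bound. For the lower bound,

$$(1-C\varepsilon)\bar F(x)\le\Psi_X(x+s)\le\Pr(X>x)+\eta\int_0^\infty\Pr(X>x-u)Ke^{-Ku}du .$$

Since $\Pr(X>x-u)\le Ce^{C\ell u}\bar F(x)$ for $0\le u\le x/8$, the last term is $O(\eta\bar F(x))$. □

### *C.2. Moment bounds and smoothing*

Let $\tilde z_{gti}$ be the coordinates of $\mathbf z_{gt}$ in an orthonormal eigenbasis of $M_g$. For $\iota=(g,h,i,j)$ put $\xi_{t\iota}=\tilde z_{gti}\tilde z_{htj}$ and $n_\iota=n_g$. The vectors $\xi_t$ are independent, have identity covariance matrix, and are regular by (T2). Let $\xi'_t$ be standard normal vectors, independent of each other and of the data.

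A *hybrid* is a sequence in which each $\zeta_t$ is $\xi_t$, $\xi_t'$ or, for at most one $t$, zero. Define

$$Y_\iota=n_\iota^{-1/2}\sum_{t\le n_\iota}\zeta_{t\iota},\qquad\tilde D_\iota=n_\iota^{-1}\sum_{t\le n_\iota}\zeta_{t\iota}^2 .$$

Obtain $D_\iota$ from $\tilde D_\iota$ by replacing each $(\xi'_{t\iota})^2$ by $1$, and set $V_\psi=\sum_\iota\psi_\iota(Y_\iota^2-D_\iota)$. If $\zeta_t=\xi_t'$ for all $t$, then $V_\theta$ has the law of $Q$. If $\zeta_t=\xi_t$ for all $t$, then $V_\theta$ equals

$$U=\sum_{g<h}\frac{v_g}{n_g}\langle O_g,O_h\rangle .$$

Products of arrays, such as $\psi Y$, are taken coordinatewise.

**Lemma 4.** *For every hybrid, every real array $\psi$ and $2\le r\le20q$,*

$$\big\||\psi Y|\big\|_r+r^{-1/2}\|V_\psi\|_r\le C(|\psi|+\sqrt r|\psi|_\infty),\qquad\Big\|\sum_\iota\psi_\iota^2(D_\iota-1)\Big\|_r\le C\sqrt{r/n}\,|\psi|^2 .$$

*Proof.* Unit $t$ contributes to $\sum\psi_\iota^2D_\iota$ a term of $L^r$ norm at most $Cr^2|\psi|^2/(t\vee n)$. The possible zero vector changes the mean by at most $|\psi|^2/n$. So (T1) and $r^3\le Cn$ give the second bound, for both $D$ and $\tilde D$.

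Define $\tilde V_\psi$ with $\tilde D$ in place of $D$. Let $I$ be a uniformly random set of units, and let $Y^I$ be the part of $Y$ coming from $I$. Then $\tilde V_\psi=4\mathrm E_I\langle Y^I,\psi Y^{I^c}\rangle$. Given $I$ and $Y^{I^c}$, apply (T1) with $a=1$, $|w|\le C|\psi Y^{I^c}|$ and $|w|_\infty\le C|\psi Y^{I^c}|/\sqrt n$. Together with Jensen's inequality this gives

$$\|\tilde V_\psi\|_r\le C\sqrt r\,\big\||\psi Y|\big\|_r .$$

Since $|\psi Y|^2=\tilde V_{\psi^2}+\sum\psi_\iota^2\tilde D_\iota$, the number $y=\||\psi Y|\|_r$ satisfies $y^2\le C\sqrt r|\psi|_\infty y+C|\psi|^2$. This bounds $y$, and hence $\|\tilde V_\psi\|_r$, as claimed. Finally, (T1) bounds $\|V_\psi-\tilde V_\psi\|_r$ by $C(\sqrt{r/n}|\psi|+r|\psi|_\infty/n)$. □

For $0\le s\le1$ put $\Gamma_s=\min(K^2,\ell^2\omega^4/s)$.

**Lemma 5.** *Let $|\vartheta|^2=1/2$ and $|\vartheta-\theta|_\infty\le C\rho/\sqrt n$, where $\theta$ may be padded with zeros. Consider a hybrid and a $\sigma$-field $\mathcal F$ such that $D$ is $\mathcal F$-measurable and, given $\mathcal F$, $Y$ is normal with a nonrandom covariance matrix $\succeq sI$.*

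*Let $R$ and $J$ be polynomials of degrees at most $1$ and $3$ with $\mathcal F$-measurable coefficients. Assume that $|R(Y)|+\sqrt q|\nabla R|\le C\eta x$ outside a rare event. Put $V=V_\vartheta+R(Y)$ and $J^*=\sup_{|a|\le1}|J(Y+a)|$. Then, for $y\ge x/2$,*

$$|\mathrm Ef'''(V-y)J(Y)|\le C\Gamma_s\,\mathrm E\{f'(V-y)J^*\}+Ce^{-8q}\|J(Y)\|_2 .$$

*Proof.* The bound with $K^2$ follows from (6), so let $s>0$.

*Step 1: a small gradient forces a small value.* Let $\tau=c_0x/q$ and $b=c_0x/\sqrt q$, with $c_0$ chosen below. By (5), all $\vartheta_\iota\ge-\tau$. Put $\psi_\iota=\min(\vartheta_\iota,\tau)$. Then $|\psi|_\infty\le\tau$, $\psi_\iota^2\le\vartheta_\iota^2$ and $0\le\vartheta_\iota-\psi_\iota\le\vartheta_\iota^2/\tau$. By Lemma 4 and $D\ge0$, outside a rare event,

$$V_\vartheta\le V_\psi+|\vartheta Y|^2/\tau\le C(\sqrt q|\psi|+q\tau)+|\vartheta Y|^2/\tau,$$

$$|\vartheta Y|^2\ge\sum\psi_\iota^2D_\iota+V_{\psi^2}\ge\tfrac12|\psi|^2-C(\sqrt q\,\tau|\psi|+q\tau^2).$$

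The second line gives $|\psi|\le C(|\vartheta Y|+\sqrt q\,\tau)$. The first then gives $V_\vartheta\le C(q\tau+|\vartheta Y|^2/\tau)$, with $C$ independent of $c_0$. For small $c_0$ we conclude that, outside a rare event,

$$|\vartheta Y|\le2b\quad\Longrightarrow\quad V\le x/3.\tag{8}$$

*Step 2: isolating one normal coordinate.* Let $\beta=c_1\sqrt s/\omega$, where $c_1\le1$ is small. On an enlarged probability space write $Y=Y'+\beta G$, with $G$ standard normal and independent of $(\mathcal F,Y')$. Let $\mathbf u$ be a unit vector in the direction of $\vartheta Y'$. Put $Z=\langle G,\mathbf u\rangle$ and $G^\perp=G-Z\mathbf u$. Then $Z$ is standard normal and independent of $(\mathcal F,Y',G^\perp)$.

Since $\rho=\omega x/\sqrt q$, we can choose $c_1$ so that $\beta\sqrt q|\vartheta|_\infty\le b/112$ and, outside a rare event, $\beta|\vartheta G|\le b/8$. Define

$$E=\{|\vartheta Y'|\ge b,\ \beta|\vartheta G^\perp|\le b/4,\ |\nabla R|\le b/4\}.$$

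Let $0\le\chi\le1$ be a smooth function with two uniformly bounded derivatives, equal to $1$ for $|z|\le7\sqrt q$ and to $0$ for $|z|\ge14\sqrt q$. By (8), outside a rare event either $\mathbf 1_E\chi(Z)=1$ or $V\le x/3$. Inserting the factor $\mathbf 1_E\chi(Z)$ therefore changes $\mathrm Ef'''(V-y)J(Y)$ by at most

$$CK^3(e^{-10q}+e^{-Kx/6})\|J(Y)\|_2\le Ce^{-8q}\|J(Y)\|_2 .$$

*Step 3: integration by parts.* Given $(\mathcal F,Y',G^\perp)$, we have $V-y=\varphi(Z)$ for a quadratic polynomial $\varphi$. On $E$, for $|z|\le14\sqrt q$,

$$\varphi'(z)=\beta\{2|\vartheta Y'|+2\beta\langle\mathbf u,\vartheta G^\perp\rangle+2\beta z\langle\mathbf u,\vartheta\mathbf u\rangle+\langle\mathbf u,\nabla R\rangle\}\ge\beta b,$$

and $|\varphi''|\le\beta b$. Let $\mathcal Da=za/\varphi'-(a/\varphi')'$. Two Gaussian integrations by parts give

$$\mathrm E_Z\{f'''(\varphi)\chi J\}=\mathrm E_Z\{f'(\varphi)\,\mathcal D^2(\chi J)\}.$$

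Since $J$ has degree at most three, its first two derivatives in $z$ are bounded by $CJ^*$. Hence $|\mathcal D^2(\chi J)|\le Cq(\beta b)^{-2}J^*\le C\ell^2\omega^4s^{-1}J^*$. □

### *C.3. Replacement by normal vectors*

**Lemma 6.** *The variable $X=U$ satisfies (7) for all $y\ge5x/8$, with some $w\le C\varepsilon/\ell$.*

*Proof.* We replace $\xi_t$ by $\xi_t'$ one unit at a time. Stage $j=1,\dots,n$ treats the units $t\equiv j\pmod n$. During this stage, at least a proportion $s=(j-1)/n$ of every set $[n_\iota]$ has already been replaced.

Fix $t$ in stage $j$ and put $\nu=t\vee n$. Let $(Y,D)$ and $V_0=V_\theta$ belong to the current hybrid with $\zeta_t=0$. Put $a_\iota=n_\iota^{-1/2}\mathbf 1\{t\le n_\iota\}\le\nu^{-1/2}$. Before and after the replacement, the statistic equals $V_0+\Delta$ and $V_0+\Delta'$, where

$$\Delta=2\langle a\xi_t,\theta Y\rangle,\qquad\Delta'=2\langle a\xi'_t,\theta Y\rangle+\sum_\iota\theta_\iota a_\iota^2\{(\xi'_{t\iota})^2-1\}.$$

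Given $(Y,D)$, both are centred, and their second moments differ by at most $\nu^{-2}$. By (1), these variables and their gradients in $Y$ have conditional $L^r$ norms at most $Cr(1+|\theta Y|)/\sqrt\nu$.

Expand $f$ about $V_0-y$ to second order, with integral remainder. To the remainder apply Lemma 5 with $R=u\Delta$, $0\le u\le1$, and $J=\Delta^3$, and likewise for $\Delta'$. Here $\mathcal F$ is generated by $\xi_t'$ and all the vectors $\xi_1,\xi_2,\dots$. The condition on $R$ follows from Lemma 4 and (5).

The event $\mathcal G=\{|\theta Y|\le C\rho\}$ has a rare complement. On $\mathcal G$, since $K\rho/\sqrt n$ is small,

$$\mathrm E(e^{K|\Delta|}J^*\mid Y,D)\le C\rho^3\nu^{-3/2},\qquad\mathrm E(e^{-K|\Delta|}\mid Y,D)\ge c,$$

and the same holds for $\Delta'$. Use (6) on $\mathcal G$ and the Cauchy–Schwarz inequality on its complement. For $y\ge x/2$ we obtain

$$\begin{aligned}|\Psi_{V_0+\Delta}(y)-\Psi_{V_0+\Delta'}(y)|&\le C(K\nu^{-2}+\Gamma_s\rho^3\nu^{-3/2})\,\mathrm E\{f'(V_0-y)\mathbf 1_{\mathcal G}\}+\delta_t\\&\le e^{-1}w_t\,\mathrm Ef'(V_0+\Delta'-y)+\delta_t,\end{aligned}$$

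where $w_t=C(K\nu^{-2}+\Gamma_s\rho^3\nu^{-3/2})$ and $\delta_t=C\rho^3\nu^{-3/2}e^{-8q}$. By (5), $Kw_t\le1$. The last inequality in (6) now gives

$$\Psi_{V_0+\Delta'}(y+w_t)-\delta_t\le\Psi_{V_0+\Delta}(y)\le\Psi_{V_0+\Delta'}(y-w_t)+\delta_t .$$

Within one stage, $\sum\nu^{-3/2}\le Cn^{-3/2}$. Also

$$\frac1n\sum_{j=1}^n\Gamma_{(j-1)/n}\le\frac{K^2}n+\int_0^1\Gamma_s\,ds\le C\ell^2\omega^4\log(1/\eta).$$

Hence $\sum\delta_t\le Ce^{-8q}$ and, by (5),

$$\ell\sum_tw_t\le\frac{C\ell^2}{n\eta}+\frac{Cq^{3/2}\omega^4}{\sqrt n}\log(1/\eta)\le C\varepsilon .$$

The total shift is at most $x/8$, so the one-step inequalities can be chained for $y\ge5x/8$. □

### *C.4. Centring and normalization*

**Lemma 7.** *With probability at least $1-Ce^{-2q}$, $\ |T/\sigma-U|\le Cq\rho/\sqrt n$.*

*Proof.* Let $r=20q$, $c_{gh}=1/(2\sigma d_{g\wedge h})$ and $\tilde T=\sum_{g<h}c_{gh}\langle P_g,P_h\rangle$. We compare $\tilde T$ first with $U$ and then with $T/\sigma$.

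*Step 1: expansion.* For $g<h$, cut $W_h$ to its leading block of order $m=n_g$. Then

$$\langle P_g,P_h\rangle=\langle W_g,W_h\rangle-\frac2m\langle W_g\mathbf 1,W_h\mathbf 1\rangle+\frac{(\mathbf 1^\top W_g\mathbf 1)(\mathbf 1^\top W_h\mathbf 1)}{m^2}-\frac{\operatorname{tr}(HW_g)\operatorname{tr}(HW_h)}{m-1}.$$

Since $c_{gh}=(v_g/m)\{1+O(1/m)\}$, it follows that

$$c_{gh}\langle P_g,P_h\rangle=\frac{v_g}m\Big\{\langle O_g,O_h\rangle+\langle y_g,y_h\rangle-\frac2m\langle O_g\mathbf 1,O_h\mathbf 1\rangle+B_{gh}(W_g,W_h)\Big\},$$

where the bilinear form $B_{gh}$ has Frobenius norm at most $C$. By (1), the terms with $B_{gh}$ contribute at most $Cq^2/n$ in $L^r$.

The terms with $\langle y_g,y_h\rangle$ form a sum over $t$ of independent centred variables. By (1), these satisfy (T1) with $a=2$ and $w_t=C/(t\vee n)$. They therefore contribute at most $C\sqrt{q/n}$.

*Step 2: row sums.* It remains to bound

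$$\sum_{g<h}\frac{v_g}{n_g^2}\sum_{t\le n_g}\ \sum_{u,u'\in[n_g]\setminus\{t\}}(\mathbf z_{gt}^\top M_g\mathbf z_{gu})(\mathbf z_{ht}^\top M_h\mathbf z_{hu'}).$$

By (T3) and (T4), we may take the four vectors from four independent standard normal arrays. The omitted terms, with $u=t$ or $u'=t$, then have total $L^2$ norm at most $1/n$. By Gaussian hypercontractivity, adding them costs at most $Cq^2/n$ in $L^r$. The completed sum is

$$\sum_t\sum_{g<h:\,n_g\ge t}\frac{v_g}{n_g}\langle\mathbf z^{(1)}_{gt},a_g\rangle\langle\mathbf z^{(2)}_{ht},a_{gh}\rangle,$$

where $a_g=n_g^{-1/2}M_g\sum_{u\le n_g}\mathbf z^{(3)}_{gu}$ and $a_{gh}=n_g^{-1/2}M_h\sum_{u\le n_g}\mathbf z^{(4)}_{hu}$. Applying (T2) and (T1) conditionally on the last two arrays bounds its $L^r$ norm by $C\sqrt{q/n}\,\|\Xi\|_r$, where

$$\Xi^2=\sum_{g<h}v_g^2|a_g|^2|a_{gh}|^2 .$$

Given $\mathbf z^{(3)}$, the mean of $\Xi$ is at most $(\sum_{g<h}v_g^2|a_g|^2)^{1/2}$, and this has $L^r$ norm at most $C\sqrt q$. As a function of $\mathbf z^{(4)}$, $\Xi$ has Lipschitz constant at most

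$$\Xi'=\max_h\lambda_{h1}\Big(\sum_{g=1}^{h-1}v_g^2|a_g|^2\Big)^{1/2}.$$

In turn, $\mathrm E\Xi'\le1$, and $\Xi'$ is $|\theta|_\infty$-Lipschitz in $\mathbf z^{(3)}$. Gaussian concentration, applied twice, gives $\|\Xi\|_r\le C\sqrt q\rho$. With Step 1 and Lemma 4, this proves

$$\|\tilde T-U\|_r\le Cq\rho/\sqrt n,\qquad\|\tilde T\|_r\le C\sqrt q\rho .\tag{9}$$

*Step 3: atypical normalizers.* We have $T/\sigma=\sum_{g<h}c_{gh}\langle P_g/N_g,P_h/N_h\rangle$. Every integrable matrix of the form $a(N_g)P_g$ is centred. Indeed, its mean is a permutation-invariant element of $\mathcal S_g$, and the only such element is zero.

By (2), the event $\mathcal B_g=\{|N_g-1|>C\sqrt{q/n}\}$ has probability at most $e^{-20q}(n/n_g)^{10q}$. Put

$$\delta_g=(N_g^{-1}-1)\mathbf 1_{\mathcal B_g^c},\qquad P_g'=(1+\delta_g)P_g,\qquad E_g=P_g/N_g-P_g'.$$

Then $|\delta_g|\le C\sqrt{q/n}$, and

$$\mathrm E\|E_g\|_F^2\le2d_g\|N_g-1\|_4^2\Pr(\mathcal B_g)^{1/2}\le Ce^{-9q}.$$

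Let $T'=\sum_{g<h}c_{gh}\langle P_g',P_h'\rangle$, so that

$$T/\sigma-T'=\sum_{g<h}c_{gh}\{\langle P_g/N_g,E_h\rangle+\langle E_g,P_h'\rangle\}.$$

The summands are uncorrelated, because all the matrices are centred. We have $\|P_g/N_g\|_F^2\le2d_g$ and, by (1), $\mathrm E\|\Pi_gP_h'\|_F^2\le Cd_g$. Hence

$$\mathrm E(T/\sigma-T')^2\le Ce^{-9q}\sum_{g<h}c_{gh}^2d_g\le Ce^{-9q}.$$

Thus $|T/\sigma-T'|\le e^{-q}\le1/n$ with probability at least $1-Ce^{-7q}$. No union bound over $g$ is needed.

*Step 4: typical normalizers.* Finally,

$$T'-\tilde T=\sum_{g\ne h}c_{gh}\langle\delta_gP_g,(1+\delta_h/2)P_h\rangle .$$

Decouple the two indices by (T3). For each index in turn, the sum consists of conditionally independent terms that are centred both with and without the scalar multiplier. Symmetrization and the contraction principle [18, Theorem 4.4 and Lemma 6.3] therefore remove the two multipliers at a total cost of a factor $C\sqrt{q/n}$. The remaining kernel is symmetric, so the reverse part of (T3) yields $\|T'-\tilde T\|_r\le C\sqrt{q/n}\,\|\tilde T\|_r$. Now (9) and Markov's inequality finish the proof. □

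### *C.5. Completion of the proof*

We have $\ell q\rho/\sqrt n=q^{3/2}/\sqrt n\le C\eta$. Lemmas 6 and 7 therefore show that $X=T/\sigma$ satisfies the hypothesis of Lemma 3. This proves the relative error bound.

For the last assertion, Lemma 7 with $x=1$ shows that $T/\sigma-U\to0$ in probability. For any fixed test function $a$ with three bounded derivatives, the Taylor expansion in Lemma 6 gives directly

$$|\mathrm Ea(U)-\mathrm Ea(Q)|\le C_a\sum_t(t\vee n)^{-3/2}\to0 .$$

By (4) and Esseen's concentration inequality, the distribution functions of the variables $Q$ are uniformly equicontinuous. Approximating indicators of half-lines by translates of a smooth function gives the uniform convergence. □

## D. Proof of Corollary 1

By Theorem 1 and Lemma 2(a), (c), it suffices to prove both parts for $Q$.

If $\gamma\to0$, Lyapunov's theorem gives normality. Conversely, $\mathrm EQ^4\le15$, so asymptotic normality forces $8\gamma=\mathrm EQ^3\to0$. This proves part 1.

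Either condition in part 2 implies $\gamma\to0$, so assume this. Let $1\le y\le\gamma^{-1/3}/4$; then (3) applies at $t=y$. Under the law tilted by $e^{yQ}$, the variable $Q-y$ is a sum of independent terms. It has mean $O(y^2\gamma)=o(1)$, variance $1+O(y\gamma)$ and Lyapunov ratio $O(\gamma)=o(1/y)$. By the Berry–Esseen theorem, uniformly in such $y$,

$$\bar F(y)=e^{\mathcal K(y)-y^2}\Big\{\int_0^\infty e^{-yu}\,d\Phi(u)+o(1/y)\Big\}=\{1-\Phi(y)\}\,e^{\mathcal K(y)-y^2/2}\{1+o(1)\}.$$

If $x_n^3\gamma\to0$, then (3) and part 1 give the uniform convergence. Otherwise $x_n^3\gamma\ge a^3$ along a subsequence, for some $0<a\le1/4$. At $y=a\gamma^{-1/3}$, the ratio then has lower limit at least $\exp(4a^3/3)>1$. □

## E. Proof of Theorem 2

Estimating chi-square weights by the spectrum of a Gram matrix is familiar from kernel testing [10]. We must show that it preserves relative accuracy. Fix $x$ and the notation of Appendix C.

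First, with probability at least $1-Ce^{-19q}$,

$$|\hat\theta-\theta|_\infty\le C\rho/\sqrt n .\tag{10}$$

If $k\le n$, this follows from Lemma 1, a union bound and (5). If $k>n$, it always holds, because $v_g^2\le1/\{2(k-1)\}\le1/n$.

Treat an array $\hat\theta$ satisfying (10) as fixed. On a doubled index set, consider the path

$$\vartheta(u)=\big(\theta\cos^2u+\hat\theta\sin^2u,\ (\hat\theta-\theta)\sin u\cos u\big),\qquad0\le u\le\pi/2 .$$

It joins $(\theta,0)$ to $(\hat\theta,0)$. It satisfies $|\vartheta|^2=1/2$, so $\langle\dot\vartheta,\vartheta\rangle=0$. Both $|\dot\vartheta|_\infty$ and $|\vartheta-\vartheta(0)|_\infty$ are at most $C\rho/\sqrt n$.

Let $\Psi(u,y)=\mathrm Ef(Q_{\vartheta(u)}-y)$. Gaussian integration by parts gives

$$\partial_u\Psi=2\langle\dot\vartheta,\vartheta\rangle\,\mathrm Ef''(Q_\vartheta-y)+\mathrm Ef'''(Q_\vartheta-y)J(Z),\qquad J(Z)=4\sum_\iota\dot\vartheta_\iota\vartheta_\iota^2Z_\iota^2 .$$

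The first term vanishes. Apply Lemma 5 to the second, with $Y=Z$, $D=1$, $R=0$ and $s=1$. Here $J^*\le4|\dot\vartheta|_\infty(|\vartheta Z|+1)^2$, which is at most $C\rho^3/\sqrt n$ outside a rare event. Hence, for $y\ge x/2$,

$$|\partial_u\Psi|\le-w\,\partial_y\Psi+Ce^{-8q},\qquad w=C\ell^2\omega^4\rho^3/\sqrt n\le C\eta/\ell .$$

Integrating along the lines $u\mapsto y\pm w(\pi/2-u)$ gives (7) for $X=Q_{\hat\theta}$, with shift $\pi w/2$. By Lemma 3, on the event (10),

$$\bar F_{\hat\theta}(x)=\bar F(x)\{1+O(\varepsilon)\}.\tag{11}$$

Now let $\alpha$ be the nominal level. Choose $x_\pm$ with $\bar F(x_\pm)=\alpha(1\mp C_1\varepsilon_\alpha)$, where $C_1$ is a large constant. By Lemma 2(c), $x_\pm\ge1/25$. By (11), outside an event of probability $O(\alpha\eta_\alpha)$ we have $\bar F_{\hat\theta}(x_+)\le\alpha<\bar F_{\hat\theta}(x_-)$. In that case

$$T/\sigma>x_+\ \Longrightarrow\ \hat p\le\alpha\ \Longrightarrow\ T/\sigma>x_- .$$

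Theorem 1, applied at $x_+$ and $x_-$, completes the proof. □

## F. Proofs of Propositions 1 and 2

Put $m=n-1$. For covariance matrices of rank one and equal sample sizes, $HRV_{gh}=(mr_{gh}^2-1)/(m-1)$, where $r_{gh}$ is the sample correlation of the underlying scalar variables.

*Proof of Proposition 1.* Let $\mathbf u=\sqrt m(r_{12},r_{13},r_{23})$. Then

$$\frac T\sigma=\frac n{n-2}\cdot\frac{|\mathbf u|^2-3}{\sqrt6},\qquad Q\overset d=\frac{\chi_3^2-3}{\sqrt6}.$$

Thus $\{T/\sigma>x\}=\{|\mathbf u|^2>s\}$, where $s\sim2an^{1/3}$ and $\Pr(\chi_3^2>s)\sim\alpha$.

The density of the sample correlation matrix is proportional to its determinant raised to the power $(m-4)/2$ [1, Section 7.6]. The determinant equals $1-|\mathbf u|^2/m+2u_1u_2u_3m^{-3/2}$. Uniformly on $|\mathbf u|^2\le2s$, the density of $\mathbf u$ is therefore

$$\{1+o(1)\}(2\pi)^{-3/2}\exp\{-|\mathbf u|^2/2+u_1u_2u_3/\sqrt m\}.$$

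The normalizing constant is identified by tightness, since $\mathrm Eu_i^2=1$.

On a sphere centred at the origin, the average of $\exp(u_1u_2u_3/\sqrt m)$ equals that of $\cosh(u_1u_2u_3/\sqrt m)$. This is at least $1+|\mathbf u|^6/(210m)$, because $(u_1u_2u_3)^2$ averages to $|\mathbf u|^6/105$. Integrating over $s<|\mathbf u|^2\le2s$ proves the first claim.

In this example $\hat\theta$ is nonrandom, and $Q_{\hat\theta}\overset d=(1-1/m)Q+R$. Here $R$ is an independent centred Gaussian quadratic form with variance $O(1/n)$, so $\mathrm Ee^{t|R|}\to1$ for each fixed $t$. The hazard rate of $\chi_3^2$ is bounded. Hence $\bar F_{\hat\theta}(y)\sim\bar F(y)$ for $y=O(n^{1/3})$, and the second claim follows from the first. □

*Proof of Proposition 2.* Let $a=\sum_t\mathbf x_{1t}$, $b=\sum_t\mathbf x_{2t}$ and $s=\sum_t\mathbf x_{1t}\mathbf x_{2t}$. By Stirling's formula for the four cell counts, $(a,b,s)$ takes each value in $(4\mathbb Z)^3\cap[-3\sqrt n,3\sqrt n]^3$ with probability at least $cn^{-3/2}$.

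Fix a small $\delta>0$, and let $s_0$ be the multiple of $4$ nearest to $2\sqrt n$. Counting lattice points shows that, for large $n$, the event

$$\{s=s_0,\ |a|\le\sqrt n,\ |b|\le\sqrt n,\ |ab|\le\delta n\}$$

has probability at least $c\delta\log(1/\delta)/\sqrt n$. On this event, $\sqrt n\,r_{12}=n^{-1/2}(s_0-ab/n)\{1+O(1/n)\}$. So $T/\sigma$ lies in a nonrandom subinterval of $(2,3)$ of length at most $C\delta/\sqrt n$. The law of $Q$ gives this interval mass at most $C\delta/\sqrt n$. For small enough $\delta$, the two masses differ by at least a constant multiple of $n^{-1/2}$, and so do the two tail probabilities at one of its endpoints. □
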